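# The Price of Linear Prediction in Data-Driven Control of LTI Systems with Independent Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-based data-driven predictive control describes future outputs by a linear prediction plus a residual drawn independently of the past. For non-Gaussian noise this need not be the conditional distribution, however much data is available. We determine how much is lost when the noise channels are independent and log-concave. Consider a stable system in steady state with nondegenerate innovations, $p$ outputs and prediction horizon $T_f$. In every direction, the residual variance is at most $4\pi e\,pT_f$ times the optimal nonlinear mean squared prediction error, whatever the system order. For unconstrained quadratic control, the best linear controller is within a factor $256\pi\,pT_f$ of the best stationary nonlinear controller, provided that $T_f$ steps of preview would halve its regret. For $p\ge2$, a factor $(p-1)T_f$ does occur. We also characterize the optimal nonlinear error of each individual system, stable or not. On a finite horizon with $N$ noise variables, its covariance agrees within a factor $O(\log N)$ with that of a Kalman smoother whose noise variances solve an explicit fixed-point equation.

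## 1 Introduction

Data-driven predictive control rests on a linear map from past measurements and future inputs to future outputs. Subspace Predictive Control (SPC) fits this map by least squares [1], and direct formulations recover it through regularization [2]. Recent stochastic schemes add a description of the prediction error, which may be Gaussian [3], sub-Gaussian [4] or estimated from residuals [5].

Urkmez and Heshmati-Alamdari [6] treat unknown noise distributions by adding the empirical residuals to the SPC prediction. They use the result as an estimate of the conditional output distribution and surround it with a Wasserstein ball. However, least squares only makes the residual uncorrelated with the past. The dependence that remains does not vanish with more data, and a nonlinear controller can exploit it. This raises two questions. How much can be lost by ignoring it, and on which systems does the loss occur?

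Classical bounds give partial answers. The posterior Cramér–Rao bound [7] limits the loss when the noise has finite Fisher information, but it is vacuous for uniform or exponential noise. Entropy bounds cover one-step scalar prediction [8, 9]. Their vector version [10] controls a determinant, which leaves room for a loss exponential in $pT_f$ in a single direction. Guarantees for a particular nonlinear filter in certain signal-to-noise regimes are given in [11].

Related work in statistics uses smoothed Fisher information for location estimation [12], gives bounds for regression with uniform noise [13], and derives asymptotic fixed-point formulas for random designs [14]. To our knowledge, no comparable characterization is available for an arbitrary fixed observation matrix, such as the one generated by a dynamical system.

We answer both questions for independent log-concave noise channels.

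(i) For stable systems in steady state with nondegenerate innovations, we bound the loss in variance by $4\pi e\,pT_f$ in every direction, and by $4\pi e\,pT_f/j$ in the $j$-th worst direction. This yields guarantees for Conditional Value-at-Risk (CVaR) margins and for the piecewise linear costs used in [6].

(ii) For the same systems with $p\ge2$ and unconstrained quadratic costs, we show that the worst-case ratio between the best linear and the best stationary nonlinear controller is of order $pT_f$. Here $T_f$ is a preview length that halves the linear regret.

(iii) On a finite horizon, we compute the optimal nonlinear error covariance of every system up to a logarithmic factor, in the positive semidefinite order.

### 1.1 Notation

We write $z_{[k,j]}$ for the stacked vector of $z_k,\dots,z_j$, $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. Differential entropy, mutual information and the Fisher information matrix for translations are $h(\cdot)$, $I(\cdot\,;\cdot)$ and $\mathcal J(\cdot)$. The letter $c$ denotes positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le cb$. Throughout, $d:=pT_f$.

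## 2 Problem Formulation

Consider the system
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k,\tag{1}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$.

**Assumption 1.** We have $w_k=B_\omega\omega_k$ and $v_k=D_\omega\omega_k$, where $\{\omega_k\}$ is i.i.d. The entries of $\omega_k$ are independent, with mean zero, variance one and log-concave densities.

The number of channels and the matrices $B_\omega,D_\omega$ are arbitrary. Gaussian, Laplace, uniform and centered exponential channels are all allowed.

### 2.1 The Residual Model

Write $y=Gu+\bar y$, where $G$ is the input-output operator of (1). The free output $\bar y$ does not depend on the controller and can be reconstructed from the measurements. The information available for choosing $u_k$ is therefore $\mathcal F_k:=\sigma(\bar y_j:j<k)$.

**Assumption 2.** The matrix $A$ is Schur stable, $\bar y$ is stationary, and its one-step linear prediction error has nonsingular covariance.

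Let $Z_k\in\mathbb R^p$ be this prediction error, normalized to identity covariance. The sequence $\{Z_k\}$ is stationary and uncorrelated. By the Wold decomposition, $\mathcal F_k=\sigma(Z_j:j<k)$. For an $\mathcal F_k$-measurable plan $u_f=u_{[k,k+T_f-1]}$, the future output $y_f=y_{[k,k+T_f-1]}$ satisfies
$$
y_f=\hat y_f(u_f)+\xi_f,\qquad \xi_f=L\,Z_{[k,k+T_f-1]},\tag{2}
$$
where $\hat y_f$ is the best linear prediction and $L$ is invertible.

The *residual model* replaces $\xi_f$ in (2) by a copy $\xi_f'$ that is independent of the system. This is the distribution that the center of the ambiguity set in [6] estimates from long open-loop data and a long past window. We study it directly, without sampling error. Define
$$
\Sigma_{\rm lin}:=\operatorname{Cov}(\xi_f),\qquad \Sigma_{\rm opt}:=\mathbb E\operatorname{Cov}(\xi_f\mid\mathcal F_k).
$$
The second matrix is the error covariance of the best nonlinear predictor.

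### 2.2 Closed-Loop Costs

For $Q\succeq0$ and $R\succ0$, consider the cost $\mathbb E[y_k^\top Qy_k+u_k^\top Ru_k]$ over time-invariant, square-integrable policies. Its minimum is denoted by

- $J_{\r m opt}$ when $u_k$ is any function of $(\bar y_j)_{j<k}$;
- $J_{\rm lin}$ when $u_k$ is linear in $(\bar y_j)_{j<k}$;
- $J_{\rm pre}$ when $u_k$ is linear in $(\bar y_j)_{j<k+T_f}$;
- $J_{\rm nc}$ when $u_k$ may depend on the whole sequence $\bar y$.

We say that $T_f$ steps of preview *halve the regret* if
$$
J_{\rm pre}-J_{\rm nc}\le\tfrac12(J_{\rm lin}-J_{\rm nc}).\tag{3}
$$
This condition involves only second moments and holds for all sufficiently large $T_f$.

### 2.3 Effective Noise Variances

For the finite-horizon results we drop Assumption 2. Instead, $x_1$ is a linear function of finitely many further independent, centered, unit-variance log-concave variables. Stack all scalar noise variables into $\omega\in\mathbb R^N$. Up to known terms, the past outputs are $M\omega$ and the future outputs are $M_f\omega$. The optimal prediction error covariance is $M_fS_{\rm opt}M_f^\top$, where
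$$
S_{\rm opt}:=\mathbb E\operatorname{Cov}(\omega\mid M\omega).
$$
For Gaussian noise with variances $\nu\in(0,\infty)^N$, this matrix would be the Kalman smoother covariance
$$
S(\nu):=\mathsf D-\mathsf DM^\top(M\mathsf DM^\top)^\dagger M\mathsf D,\qquad \mathsf D=\operatorname{diag}(\nu).
$$
We discard the coordinates that $M\omega$ determines exactly, since they contribute zero rows and columns to both matrices.

**Definition 1.** Let the coordinate $\omega_i$ have density $f$ and distribution function $F$. Its *local scale* and its *information at resolution* $\sigma>0$ are
$$
s_i:=\frac{\min\{F(\omega_i),1-F(\omega_i)\}}{f(\omega_i)},\qquad \iota_i(\sigma):=\mathbb E\frac1{s_i^2+\sigma^2}.
$$
The *effective variances* solve
$$
\frac1{\nu_i}=1+\iota_i\Big(\sqrt{S(\nu)_{ii}}\Big),\qquad i=1,\dots,N.\tag{4}
$$

The link between hazard rates such as $1/s_i$ and Fisher information goes back to [15].

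## 3 Main Results

### 3.1 Prediction Guarantee

A process that can be predicted accurately is a weak source of noise, because a receiver can subtract the prediction. We therefore bound how much information can be sent through the innovations.

**Lemma 1.** Let $Z\in\mathbb R^r$ have identity covariance and be a linear function of countably many independent, centered, unit-variance log-concave variables. Let $\Xi\sim\mathcal N(0,\Theta)$ be independent of $Z$. Then, for every $\sigma>0$,
$$
I(\Xi;Z+\Xi)\le\sqrt{2\pi}\,\sigma r+\tfrac12\log\det\Big(I+\frac{\sqrt{2\pi}}{\sigma}\Theta\Big).\tag{5}
$$
In particular,
$$
I(\Xi;Z+\Xi)\le2\sqrt{\pi r\operatorname{tr}\Theta}.\tag{6}
$$

*Proof.* See Appendix A. ∎

**Theorem 1.** Under Assumptions 1 and 2, every $W\in\mathbb R^{j\times d}$ of rank $j$ satisfies
$$
h(W\xi_f\mid\mathcal F_k)\ge\tfrac12\log\det(W\Sigma_{\rm lin}W^\top)-\frac j2\log\frac{2d}j.\tag{7}
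$$
Consequently:

(a) The expected Kullback–Leibler divergence of the conditional distribution of $Wy_f$ from its residual model is at most $\frac j2\log(4\pi e\,d/j)$.

(b) The $j$-th smallest eigenvalue of $\Sigma_{\rm lin}^{-1/2}\Sigma_{\rm opt}\Sigma_{\rm lin}^{-1/2}$ is at least $j/(4\pi e\,d)$. In particular,
$$
\Sigma_{\rm opt}\preceq\Sigma_{\rm lin}\preceq4\pi e\,pT_f\,\Sigma_{\rm opt}.
$$

*Proof.* Inequality (7) is unchanged when $W$ is multiplied on the left by an invertible matrix. We may thus assume that $U:=WL$ has orthonormal rows.

Split $\mathbf Z:=Z_{[1,KT_f]}$ into blocks $Z^1,\dots,Z^K\in\mathbb R^d$. Take independent $g^b\sim\mathcal N(0,\tau I_j)$, independent of $\mathbf Z$, and set $Y^b:=Z^b+U^\top g^b$. The pair $(Y,g^{<b})$ determines $Z^{<b}$, and $g^b$ is independent of $(g^{<b},\mathbf Z)$. The chain rule gives
$$
I(g;Y)\ge\sum_{b=1}^KI(g^b;UY^b\mid Z^{<b})\ge\sum_{b=1}^K\Big[\frac j2\log(2\pi e\tau)-h(UZ^b\mid Z^{<b})\Big].
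$$
By stationarity and continuity of mutual information along increasing $\sigma$-fields, $h(UZ^b\mid Z^{<b})$ decreases to $h(W\xi_f\mid\mathcal F_k)$. Apply (5) with $r=Kd$, divide by $K$, and let $K\to\infty$ and then $\tau\to\infty$. This yields
$$
h(W\xi_f\mid\mathcal F_k)\ge\frac j2\log\big(\sqrt{2\pi}\,e\,\sigma\big)-\sqrt{2\pi}\,\sigma d.
$$
The choice $\sigma=j/(2\sqrt{2\pi}\,d)$ proves (7).

The divergence in (a) equals $h(W\xi_f)-h(W\xi_f\mid\mathcal F_k)$, so (a) follows from the Gaussian upper bound on entropy. For (b), combine (7) with
$$
h(W\xi_f\mid\mathcal F_k)\le\tfrac12\log\det(2\pi e\,W\Sigma_{\rm opt}W^\top),
$$
and let $W$ select the $j$ smallest generalized eigenvalues. Their geometric mean is then at least $j/(4\pi e\,d)$. ∎

The next result applies this bound to the constraints and costs of [6]. Recall that $\mathrm{CVaR}^{1-\beta}(X)=\inf_t\{t+\mathbb E(X-t)_+/\beta\}$.

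**Corollary 1.** Let Assumptions 1 and 2 hold.

(a) For $a\in\mathbb R^d$ and $0<\beta\le1/2$,
$$
\mathrm{CVaR}^{1-\beta}(a^\top\xi_f)\le2e\sqrt{2d/\beta}\;\,\mathbb E\big[\mathrm{CVaR}^{1-\beta}(a^\top\xi_f\mid\mathcal F_k)\big].
$$

(b) Let $\mathcal U$ be nonempty and compact, let $f_1\ge0$ be continuous, and let $f_2(y)=\sum_l[w_+(y_l)_++w_-(-y_l)_+]$ with $w_\pm>0$. Choose $u_f\in\mathcal U$ to minimize the expectation of $f_1(u_f)+f_2(y_f-y_r)$ under the residual model. Its true expected cost is at most
$$
1+4e\sqrt d\,\frac{w_++w_-}{\min\{w_+,w_-\}}
$$
times that of any $\mathcal F_k$-measurable plan in $\mathcal U$.

*Proof.* Let $\sigma_a^2=a^\top\Sigma_{\rm lin}a$. Since $h(X)\le\log(2e\,\mathbb E|X|)$, inequality (7) with $j=1$ gives
$$
\mathbb E|a^\top\xi_f-\mu|\ge\frac{\sigma_a}{2e\sqrt{2d}}\quad\text{for every $\mathcal F_k$-measurable }\mu.\tag{8}
$$
The left side of (a) is at most $\sigma_a/\sqrt\beta$. For $\beta\le1/2$, the CVaR of a variable exceeds its mean by at least its mean absolute deviation from the median. Apply this conditionally and use (8) and $\mathbb E\xi_f=0$.

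For (b), $f_2$ is subadditive. The true and the modeled expected cost of any plan therefore differ by at most
$$
\mathbb Ef_2(\xi_f-\xi_f')\le\frac{w_++w_-}{\sqrt2}\sum_l(\Sigma_{\rm lin})_{ll}^{1/2}.
$$
The chosen plan loses at most twice this amount. By (8), every plan costs at least $\min\{w_+,w_-\}\sum_l(\Sigma_{\rm lin})_{ll}^{1/2}/(2e\sqrt{2d})$. ∎

### 3.2 Closed-Loop Guarantee

**Theorem 2.** Under Assumptions 1 and 2, for every $T_f\ge1$,
$$
(J_{\rm lin}-J_{\rm pre})^2\le64\pi\,pT_f\,(J_{\rm lin}-J_{\rm nc})(J_{\rm opt}-J_{\rm nc}).\tag{9}
$$
In particular, if (3) holds, then $J_{\rm lin}\le256\pi\,pT_f\,J_{\rm opt}$.

*Proof.* *Reduction to prediction.* Factor $G^*QG+R=\Delta^*\Delta$, with $\Delta$ and $\Delta^{-1}$ causal and stable. Set $X:=-\Delta^{-*}G^*Q\bar y$. Completing the square shows that a policy has cost
$$
J_{\rm nc}+\mathbb E|(\Delta u)_k-X_k|^2.\tag{10}
$$
The map $u\mapsto\Delta u$ is a bijection of each policy class. Up to a linear function of the past, the $l$-th entry of $X_k$ equals
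$$
\sqrt{\rho_l}\,\sum_{i\ge0}\gamma_{l,i}^\top Z_{k+i},\qquad\text{where}\quad\sum_{i\ge0}|\gamma_{l,i}|^2=1.
$$
Let $\alpha_l=\sum_{i<T_f}|\gamma_{l,i}|^2$, and let $\varepsilon_l^2$ be the optimal mean squared error in predicting the normalized sum from $\mathcal F_k$. By (10),
$$
J_{\rm lin}-J_{\rm nc}=\sum_l\rho_l,\qquad J_{\rm lin}-J_{\rm pre}=\sum_l\rho_l\alpha_l,\qquad J_{\rm opt}-J_{\rm nc}=\sum_l\rho_l\varepsilon_l^2.
$$
By Cauchy–Schwarz, it suffices to prove $\alpha_l\le8\varepsilon_l\sqrt{\pi d}$.

*The scalar inequality.* Drop the index $l$ and assume $\alpha>0$. Group the coefficients into blocks $\gamma^0,\gamma^1,\ldots\in\mathbb R^d$ and set $\phi=\gamma^0/\sqrt\alpha$. For $a>0$ and independent standard Gaussian scalars $g_b$, put
$$
Y^b=Z^b+ag_b\phi,\qquad b=1,\dots,K.
$$
Let $E_b$ be the optimal error in predicting $\sum_{i=0}^{K-b}(\gamma^i)^\top Z^{b+i}$ from $Z^1,\dots,Z^{b-1}$. Martingale convergence gives $\mathbb EE_b^2\to\varepsilon^2$ when $b\to\infty$ and $K-b\to\infty$.

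From $(Y,g_{<b})$ one can compute this prediction and subtract it from $\sum_{i=0}^{K-b}(\gamma^i)^\top Y^{b+i}$. The result is
$$
a\sqrt\alpha\,g_b+a\sum_{i=1}^{K-b}(\phi^\top\gamma^i)g_{b+i}+E_b.
$$
Its variance is at most $a^2+\mathbb EE_b^2$, so its squared correlation with $g_b$ is at least $a^2\alpha/(a^2+\mathbb EE_b^2)$. Since $g_b$ is Gaussian, $I(g_b;Y\mid g_{<b})$ is at least half of this quantity. Sum over $b$, apply (6), divide by $K$ and let $K\to\infty$:
$$
\frac{a^2\alpha}{2(a^2+\varepsilon^2)}\le2a\sqrt{\pi d}.
$$
Letting $a\downarrow\varepsilon$ proves the scalar inequality and hence (9). The last assertion follows because $J_{\rm nc}\ge0$. ∎

The order $pT_f$ cannot be improved in Theorem 2. In the worst direction of Theorem 1, it is optimal up to a logarithm.

**Theorem 3.** Let $p\ge2$ and $T_f\ge1$. Each of the following holds for some system that satisfies Assumptions 1 and 2.

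(a) For suitable $Q$ and $R$, condition (3) holds and $J_{\rm lin}\ge(p-1)T_f\,J_{\rm opt}>0$.

(b) For some $a\ne0$, we have $a^\top\Sigma_{\rm lin}a\ge c\,p\max\{1,T_f/\log(ed)\}\,a^\top\Sigma_{\rm opt}a$.

*Proof.* The systems are constructed in Section 4. ∎

### 3.3 A Formula for the Optimal Nonlinear Error

We now turn from the worst case to individual systems.

**Theorem 4.** Let $\omega\in\mathbb R^N$ have independent, centered, unit-variance log-concave entries, and let $M$ be any matrix. With the convention of Section 2.3, equation (4) has a unique positive solution $\nu^\star$, and iterating (4) from $\nu=\mathbf 1$ converges to it. There is an absolute constant $c$ such that
$$
\frac{S(\nu^\star)}{c\log(eN)}\preceq S_{\rm opt}\preceq c\log(eN)\,S(\nu^\star).\tag{11}
$$

*Proof.* See Appendix B. ∎

**Corollary 2.** In the setting of Section 2.3, consider the cost $\mathbb E\sum_{k=1}^T(y_k^\top Qy_k+u_k^\top Ru_k)$. Write it as $J_{\rm nc}+\sum_k\mathbb E|(\Delta u)_k-X_k\omega|^2$, with $\Delta$ block lower triangular and invertible. Let $S_k^\star$ be the matrix $S(\nu^\star)$ for the outputs before time $k$. Then the minimum cost over all causal controllers is within a factor $c\log(eN)$ of
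$$
J_{\rm nc}+\sum_{k=1}^T\operatorname{tr}(X_kS_k^\star X_k^\top).
$$

*Proof.* The representation follows from a Cholesky factorization, as in (10). The minimum is attained by $(\Delta u)_k=\mathbb E[X_k\omega\mid\mathcal F_k]$. Apply (11) to each term. ∎

**Remark 1.** Equation (4) identifies the systems on which linear prediction is inefficient. For Gaussian or Laplace noise, $\iota_i$ is bounded and $\nu_i^\star$ is of order one. For uniform or exponential noise, $\iota_i(\sigma)$ is of order $1/\sigma$, so $\nu_i^\star$ is of the order of the standard deviation $S(\nu^\star)_{ii}^{1/2}$. A channel with a sharp edge thus acts as a weaker noise source once the measurements locate its value accurately. In this case (4) is, up to constants, the equation for $\ell_1$ Lewis weights [16].

**Remark 2.** The logarithm on the left of (11) is necessary. Observe $\omega_0+\omega_l+\omega_l'$ for $l=1,\dots,K$, with all variables uniform. Then (4) gives $\nu_l^\star$ of order one for $l\ge1$, and $S(\nu^\star)_{00}$ of order $1/K$. Let $\delta_l$ be the distance of $\omega_l+\omega_l'$ from the boundary of its support. The Brascamp–Lieb inequality [17] bounds $(S_{\rm opt})_{00}$ by $\mathbb E(\sum_l\delta_l^{-2})^{-1}=O(1/(K\log K))$, which is the rate known from [18]. We do not know whether the logarithm on the right is necessary.

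## 4 Example

Fix $\rho\in(0,1)$ and set $\bar\rho=\sqrt{1-\rho^2}$. Let $n_k$ be standard Gaussian white noise and consider, in steady state,
$$
\theta_{k+1}=\rho\theta_k+\bar\rho n_k,\qquad e_k=\bar\rho\theta_k-\rho n_k.
$$
The map $(\theta_k,n_k)\mapsto(\theta_{k+1},e_k)$ is orthogonal. Hence the filter $\mathcal B:n\mapsto e$ is all-pass, $\theta_k\sim\mathcal N(0,1)$ is independent of $(e_j)_{j<k}$, and
$$
\theta_k=\rho\theta_{k+1}+\bar\rho e_k,\qquad n_k=\bar\rho\theta_{k+1}-\rho e_k.\tag{12}
$$
Let $H(z)=(1+z^{-1}/2)^r$, which has a causal stable inverse. Define $p$ outputs by
$$
y^{(0)}=\mathcal Bu+He,\qquad y_k^{(l)}=\kappa\theta_{k+1}+\eta_k^{(l)},\quad l=1,\dots,p-1.
$$
Here $\kappa=\bar\rho/\sqrt{p-1}$, and the variables $1+\eta_k^{(l)}$ are independent standard exponentials. Assumptions 1 and 2 hold.

*Estimating $\theta_k$.* The past determines $(e_j)_{j<k}$. By (12), the remaining information consists of
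$$
o_{i,l}=\kappa\rho^i\theta_k+\eta_{k-1-i}^{(l)},\qquad i\ge0,\quad1\le l\le p-1.
$$
Since $\sum_{i,l}\kappa^2\rho^{2i}=1$, the best linear estimate has mean squared error $1/2$.

On the other hand, $\inf_{i,l}(1+o_{i,l})/(\kappa\rho^i)$ equals $\theta_k$ plus an exponential variable of rate $\kappa(p-1)/(1-\rho)$. Subtracting the mean of that variable shows that the optimal mean squared error $\varepsilon^2$ satisfies
$$
\varepsilon^2\le\frac{1-\rho}{(1+\rho)(p-1)}.\tag{13}
$$

*Proof of Theorem 3(a).* Take $\rho=\exp(-1/T_f)$ and $Q=\operatorname{diag}(1,0,\dots,0)$. With $X=Hn$ we have $y^{(0)}=\mathcal B(u+X)$, so the cost is
$$
(1+R)\,\mathbb E\Big(u_k+\frac{X_k}{1+R}\Big)^2+\frac R{1+R}\,\mathbb EX_k^2.
$$
By (12), $X_k=n_k+b_r\theta_k$ up to a linear function of the past, where
$$
b_r=(\bar\rho/\rho)\big((1+\rho/2)^r-1\big).
$$
The variable $n_k$ is independent of $\theta_k$ and of the past. After multiplication by $1+R$, the linear regret is therefore $1+b_r^2/2$ and the optimal regret is $1+b_r^2\varepsilon^2$.

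With preview, $\theta_k$ is known up to $\rho^{T_f}\theta_{k+T_f}$. The corresponding regret is at most $(1+b_r\rho^{T_f})^2$. Since $\rho^{2T_f}<1/4$, condition (3) holds for large $r$. By (13),
$$
\frac1{2\varepsilon^2}\ge\frac{p-1}{2\tanh(1/(2T_f))}>(p-1)T_f.
$$
Choosing first $r$ large and then $R$ small proves the claim. ∎

*Proof of Theorem 3(b).* Take $\lambda=\log(ed)$ and $\rho=\exp(-\lambda/T_f)$. By (12), $\theta_k-\rho^{T_f}\theta_{k+T_f}$ equals some $a^\top\xi_f$ plus a linear function of the past. Its linear prediction has root mean squared error at least $2^{-1/2}-1/(ed)>1/2$. By (13), the optimal root mean squared error is at most
$$
\sqrt{\frac{\tanh(\lambda/(2T_f))}{p-1}}+\frac1{ed}\lesssim\sqrt{\frac{\min\{1,\lambda/T_f\}}p}.\qquad∎
$$

Some regularity of the noise is needed in Theorems 1 and 2. If the $\eta_k^{(l)}$ are random signs, the observations with large $i$ reveal $\theta_k$ exactly, and the cost ratio above is unbounded.

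## 5 Conclusion

For independent log-concave noise channels, we quantified the error of treating prediction residuals as independent of the past. For stable, nondegenerate systems in steady state, the loss is bounded in terms of the number of outputs and the horizon alone. In unconstrained quadratic control with $p\ge2$ and condition (3), its worst-case order is exactly $pT_f$. On a finite horizon, an iterated Kalman smoother gives the best nonlinear performance of each system up to a logarithmic factor. Dependent log-concave channels and closed-loop guarantees under hard constraints remain open.

## Appendix A. Proof of Lemma 1

We use standard facts about a centered log-concave variable $\omega$ of variance one [19]. Its density satisfies $f\le1$, its tails are uniformly exponential, $F$ and $1-F$ are log-concave, and $f\circ F^{-1}$ is concave.

Let $g$ be standard Gaussian and let $e^{-V}$ be the density of $\omega+\sigma g$. Then $V\ge0$ and
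$$
0<V''(x)=\sigma^{-2}-\sigma^{-4}\operatorname{Var}(\omega\mid\omega+\sigma g=x)\le\sigma^{-2}.\tag{A.1}
$$
These two properties imply $V\ge\sigma^2(V')^2/2$. Therefore
$$
\mathcal J(\omega+\sigma g)=\int V''e^{-V}\le\int V''e^{-\sigma^2(V')^2/2}\le\frac{\sqrt{2\pi}}\sigma.
$$

Now write $Z=U\omega$ with $UU^\top=I$, and set $Z_\sigma=U(\omega+\sigma g)$ for an independent Gaussian sequence $g$. A shift of $Z_\sigma$ by $a$ is produced by shifting $\omega+\sigma g$ by $U^\top a$. The score of $Z_\sigma$ in direction $a$ is thus a conditional expectation of a sum of independent scalar scores with coefficients $U^\top a$. Hence
$$
\mathcal J(Z_\sigma)\preceq\frac{\sqrt{2\pi}}\sigma I.
$$

For an independent $\Xi\sim\mathcal N(0,\Theta)$, de Bruijn's identity and the Blachman–Stam inequality [20, 21] state that
$$
\frac{d}{dt}h(X+\sqrt t\,\Xi)=\tfrac12\operatorname{tr}\big(\Theta\,\mathcal J(X+\sqrt t\,\Xi)\big),\qquad\mathcal J(X+\sqrt t\,\Xi)\preceq\big(\mathcal J(X)^{-1}+t\Theta\big)^{-1}.
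$$
They give
$$
h(Z_\sigma)-h(Z)=\int_0^\sigma s\operatorname{tr}\mathcal J(Z_s)\,ds\le\sqrt{2\pi}\,\sigma r
$$
and
$$
h(Z_\sigma+\Xi)-h(Z_\sigma)\le\tfrac12\log\det\big(I+\sqrt{2\pi}\,\Theta/\sigma\big).
$$
Since $I(\Xi;Z+\Xi)=h(Z+\Xi)-h(Z)\le h(Z_\sigma+\Xi)-h(Z)$, this proves (5). For (6), use $\log\det(I+X)\le\operatorname{tr}X$ and minimize over $\sigma$. ∎

## Appendix B. Proof of Theorem 4

### B.1 Scalar Estimates

**Lemma 2.** Let $\omega$ be centered and log-concave with variance one, and define $s$ and $\iota$ as in Definition 1. Let $\sigma,\varepsilon\in(0,1]$.

(a) $\iota(\sigma)\le\pi/\sigma$ and $\mathbb P(s\le\varepsilon\sigma)\le4\varepsilon\,\mathbb P(s\le\sigma)$.

(b) $\iota(\varepsilon\sigma)\le15\,\iota(\sigma)/\varepsilon$.

(c) $\mathcal J(\omega+\sigma g)\ge c\,(1+\iota(\sigma))$.

(d) There is an absolute constant $\tau_0\ge1$ with the following property. If $\tau\ge\tau_0$ and $\tilde\omega=\omega+\sqrt\tau g$ has density $e^{-V}$, then $V''(\tilde\omega)\ge1/(2\tau)$ with probability at least $1-e^{-\tau/\tau_0}$.

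(e) There is a random label $b$ such that the conditional density of $\omega$ given $b$ has Fisher information at most $c/s^2$ almost surely.

*Proof.* Let $\varphi=f\circ F^{-1}$. At $x=F^{-1}(t)$ the score $f'/f$ equals $\varphi'(t)$. Since $\varphi$ is concave and nonnegative,
$$
|f'/f|\le\frac{\varphi(t)}{\min\{t,1-t\}}=\frac1s.\tag{B.1}
$$
On the lower half of the distribution, $s(t)=t/\varphi(t)$ for $t\le1/2$. This function is continuous, nondecreasing and at least $t$. The upper half is treated symmetrically.

(a) The bound $s(t)\ge t$ gives $\iota(\sigma)\le\pi/\sigma$. For $t'\le t\le1/2$, concavity gives $\varphi(t)\ge\varphi(t')/2$, and so $s(t')\ge t's(t)/(2t)$. Let $t$ and $t'$ be the lengths of $\{s\le\sigma\}$ and $\{s\le\varepsilon\sigma\}$ within $(0,1/2]$, and assume $t'>0$. Either $s(t)=\sigma$ or $t=1/2$. In both cases $s(t)\ge\sigma/2$, and hence $t'\le4\varepsilon t$.

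(b) The event $\{s>\sigma\}$ contributes at most $2\iota(\sigma)$ to $\iota(\varepsilon\sigma)$. By (a), its complement contributes at most
$$
\frac{4\,\mathbb P(s\le\sigma)}\sigma\int_0^\infty\frac{dx}{x^2+\varepsilon^2\sigma^2}\le\frac{4\pi}\varepsilon\,\iota(\sigma),
$$
because $\mathbb P(s\le\sigma)\le2\sigma^2\iota(\sigma)$.

(c) Tildes refer to $\omega+\sigma g$. Let $x_0=F^{-1}(t)$ with $t\le1/2$, and suppose first that $s(t)\ge\sigma/2$. Log-concavity gives $F(x)\le t\,e^{(x-x_0)/s(t)}$, and hence
$$
\tilde F(x_0-4s(t))\le te^{-2}<t/4.
$$
Also $\tilde F(x_0)\ge t/2$. It follows that
$$
\tilde s(t/4)\log2\le\int_{t/4}^{t/2}\frac{\tilde s(t')}{t'}\,dt'=\tilde F^{-1}(t/2)-\tilde F^{-1}(t/4)\le4s(t).
$$
If $s(t)<\sigma/2$, apply this at the larger level where $s=\sigma/2$ and use monotonicity. In all cases $\tilde s(t/4)\le6\max\{s(t),\sigma\}$. Hardy's inequality now gives
$$
\mathcal J(\omega+\sigma g)=\int_0^1(\tilde\varphi')^2\ge\tfrac14\,\mathbb E\,\tilde s^{-2}\ge\iota(\sigma)/576.
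$$
The Cramér–Rao bound also gives $\mathcal J(\omega+\sigma g)\ge1/2$.

(d) Given $\tilde\omega=x$, the law of $\omega$ is reweighted by $\exp(x\omega/\tau-\omega^2/(2\tau))$. By Jensen's inequality, the normalizing constant is at least $e^{-1/(2\tau)}$. Choose an absolute $c_0>0$ for which $\mathbb E\,\omega^2e^{c_0|\omega|}$ is bounded by an absolute constant. For $|x|\le c_0\tau$, the conditional variance is then bounded, and so it is at most $\tau/2$ for large $\tau$. Finally, $\mathbb P(|\tilde\omega|>c_0\tau)\lesssim e^{-c\tau}$. Apply (A.1).

(e) Let $\zeta=\log(F/(1-F))$. For $j\in\mathbb Z$, let $\chi_j=\cos(\pi(\zeta-j)/2)$ on $\{|\zeta-j|\le1\}$ and $\chi_j=0$ elsewhere. Then $\sum_j\chi_j^2=1$. Draw $b=j$ with probability $\chi_j(\omega)^2$. The conditional Fisher information is
$$
\frac{\int(\chi_jf'/f+2\chi_j')^2f}{\int\chi_j^2f}.
$$
We have $|\chi_j'|\le\pi/s$, and (B.1) bounds the other term in the numerator. Moreover, (B.1) implies $|d\log s/d\zeta|\le2$, so $s$ varies by a bounded factor on the support of $\chi_j$. Since $\zeta(\omega)$ is standard logistic, the denominator is at least a constant times the probability of this support. ∎

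### B.2 The Fixed Point

The case $\ker M=\{0\}$ is trivial. Otherwise let the columns of $\mathsf A$ form a basis of $\ker M$, of dimension $n_0\le N$. By our convention, the rows $a_i^\top$ are nonzero. Then
$$
S(\nu)=\mathsf A\Big(\sum_ia_ia_i^\top/\nu_i\Big)^{-1}\mathsf A^\top.
$$
Write (4) as $\nu=\mathcal T(\nu)$. The map $\mathcal T$ is continuous and monotone, and $\mathcal T(\mathbf 1)\le\mathbf 1$. By Lemma 2(a), $\mathcal T(\varepsilon\mathbf 1)\ge\varepsilon\mathbf 1$ for small $\varepsilon$. The iterates from $\mathbf 1$ therefore decrease to a positive fixed point $\nu^\star$.

For $t>1$ we have $\mathcal T(t\nu)<t\,\mathcal T(\nu)$ entrywise. Applying this with the largest entrywise ratio of two fixed points proves uniqueness.

Set $S^\star=S(\nu^\star)$, $\sigma_i^2=S^\star_{ii}$ and $\ell_i=\sigma_i^2/\nu_i^\star$. Since $\sigma_i^2\le\nu_i^\star\le1$, Lemma 2(a) gives
$$
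\ell_i=\sigma_i^2\big(1+\iota_i(\sigma_i)\big)\le\min\{1,5\sigma_i\}.\tag{B.2}
$$

We also need the rough bound
$$
S(\mathbf 1)\preceq25N\,S^\star.\tag{B.3}
$$
To prove it, take $\mathsf A$ with orthonormal columns and let $P=\sum_ia_ia_i^\top/\nu_i^\star$. Then $|a_i|^4\le\sigma_i^2\,a_i^\top Pa_i$. By (B.2),
$$
\operatorname{tr}P\le5\sum_i\frac{|a_i|^2}{\sigma_i}\le5\sum_i\sqrt{a_i^\top Pa_i}\le5\sqrt{N\operatorname{tr}P}.
$$
Hence $P\preceq25N\,I$, which is (B.3).

From now on, choose the basis so that $\sum_ia_ia_i^\top/\nu_i^\star=I$. Then $S^\star=\mathsf A\mathsf A^\top$, and the unit vectors $q_i=a_i/\sigma_i$ satisfy
$$
\sum_i\ell_iq_iq_i^\top=I,\qquad\sum_i\ell_i=n_0.\tag{B.4}
$$
Fix $\lambda\in\mathbb R^N$ and set $\theta=\mathsf A^\top\lambda$. If $\theta=0$, both quadratic forms in (11) vanish at $\lambda$. Otherwise normalize so that $|\theta|^2=\lambda^\top S^\star\lambda=1$.

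### B.3 The Lower Bound

*Random variances.* Reveal the labels of Lemma 2(e), drawn independently for each coordinate. This can only reduce the optimal error. Given the labels, the coordinates are independent, with Fisher informations $\mathcal J_i\lesssim s_i^{-2}$.

The score in a direction $\mathsf Az$ is orthogonal to every function of $M\omega$. It has variance $\sum_i\mathcal J_i(a_i^\top z)^2$, and its covariance with $\lambda^\top\omega$ is $-\theta^\top z$. Cauchy–Schwarz and optimization over $z$ give
$$
\lambda^\top S_{\rm opt}\lambda\ge c\,\mathbb E\,\theta^\top H^{-1}\theta,\qquad H:=\sum_iX_iq_iq_i^\top,\quad X_i:=\sigma_i^2/s_i^2.\tag{B.5}
$$
By (B.2), $\mathbb E[X_i/(1+X_i)]\le\ell_i$. Together with Lemma 2(a), this yields
$$
\mathbb E\min\{X_i,1\}\le2\ell_i,\qquad\mathbb P(X_i\ge x)\le8\ell_i/\sqrt x\quad(x\ge1).
$$

*Poisson domination.* Let $\mathcal P$ be a Poisson process of points $(t,i)\in(0,1]\times\{1,\dots,N\}$ with intensity $\ell_i\,dt$. Set $Y_i=\sum_{t:(t,i)\in\mathcal P}256/t^2$. For $x\ge256$,
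$$
\mathbb P(Y_i>x)\ge1-e^{-16\ell_i/\sqrt x}\ge8\ell_i/\sqrt x.
$$
Thus $Y_i$ stochastically dominates $X_i\mathbf 1\{X_i>256\}$.

Let the $X_i'$ be independent of each other and of $\mathcal P$, with the law of $X_i$ given $X_i\le256$. This event has probability at least $1/2$, so $\mathbb EX_i'\lesssim\ell_i$. We can couple the variables so that $X_i\le X_i'+Y_i$ for all $i$.

*A test vector.* The weights $Y_i$ have infinite mean, so the test vector must nearly avoid the heavy directions. We use successive projections, as in the Kaczmarz method [22], with the heaviest direction treated last.

Let $\Pi_{a,b}$ be the product of the matrices $I-q_iq_i^\top$ over the points with $a<t<b$, where larger $t$ acts first. The number of factors is Poisson with mean $n_0(b-a)$. Given this number, the factors are independent with mean $(1-1/n_0)I$ by (B.4). Hence $\mathbb E\Pi_{a,b}=e^{-(b-a)}I$. Since $\Pi_{0,t}$ is a contraction, every fixed vector $x$ satisfies
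$$
\mathbb E|(\Pi_{0,t}-I)x|^2\le2t|x|^2.\tag{B.6}
$$
Put $z=\Pi_{0,1}\theta$. Then $|z|\le1$ and $\mathbb E\,\theta^\top z=1/e$, so
$$
\mathbb P(\theta^\top z\ge1/6)\ge1/5.\tag{B.7}
$$

If a point $(t,i)$ is added to $\mathcal P$, then $q_i^\top z$ becomes
$$
q_i^\top\Pi_{0,t}(I-q_iq_i^\top)x=q_i^\top(\Pi_{0,t}-I)x-(q_i^\top x)\,q_i^\top(\Pi_{0,t}-I)q_i,
$$
where $x=\Pi_{t,1}\theta$ is independent of $\Pi_{0,t}$. By (B.4) and (B.6), the expected squares of these quantities, summed with weights $\ell_i$, are at most $8t$.

The Mecke equation [23] states that the expected sum over the points of a Poisson process equals the integral, against its intensity, of the expectation with one point added. With $t_0=1/(20n_0)$, it gives
$$
\mathbb E\sum_{(t,i)\in\mathcal P,\ t\ge t_0}\frac{(q_i^\top z)^2}{t^2}\le\int_{t_0}^1\frac8t\,dt=8\log(20n_0).
$$
Independence and (B.4) also give $\mathbb E\sum_iX_i'(q_i^\top z)^2\lesssim1$.

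With probability at least $19/20$ there is no point below $t_0$. By Markov's inequality, $z^\top Hz\lesssim\log(20n_0)$ then holds with probability at least $9/10$. Combining this with (B.7), we obtain
$$
\theta^\top H^{-1}\theta\ge\frac{(\theta^\top z)^2}{z^\top Hz}\ge\frac c{\log(eN)}
$$
with probability at least $1/10$. Now (B.5) proves the left inequality in (11).

### B.4 The Upper Bound

*Smoothing.* Let $\Lambda=\Lambda_0\log(eN)$, where the absolute constant $\Lambda_0\ge1$ is fixed below. Set $m_i=\Lambda\sigma_i$. Define $\tau_i=m_i^2$ if $m_i\le1$, and $\tau_i=\tau_0m_i$ otherwise. Let $\tilde\omega_i=\omega_i+\sqrt{\tau_i}\,g_i$ have density $e^{-V_i}$.

Revealing $g$ recovers the original problem, so
$$
\lambda^\top S_{\rm opt}\lambda\le\mathbb E\operatorname{Var}(\lambda^\top\tilde\omega\mid M\tilde\omega).\tag{B.8}
$$
We claim that, with $c_1>0$ independent of $\Lambda$,
$$
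\mathbb E\exp\big(-m_i^2V_i''(\tilde\omega_i)\big)\le\exp(-c_1\Lambda\ell_i).\tag{B.9}
$$

If $m_i\le1$, then $m_i^2V_i''\in[0,1]$. The left side is therefore at most $1-\frac12m_i^2\mathcal J(\tilde\omega_i)$. Lemma 2(b) and (c) give $\mathcal J(\tilde\omega_i)\ge c(1+\iota_i(\sigma_i))/\Lambda$, and (B.9) follows.

If $m_i>1$, Lemma 2(d) bounds the left side by
$$
1-(1-e^{-m_i})\big(1-e^{-m_i/(2\tau_0)}\big)\le e^{-cm_i}.
$$
Since $\Lambda\ell_i\le5m_i$ by (B.2), inequality (B.9) follows again.

*Curvature.* Along $\ker M$, the Hessian of the negative log-density is
$$
\tilde H=\sum_i\sigma_i^2V_i''(\tilde\omega_i)\,q_iq_i^\top.
$$
For independent symmetric matrices $H_i$ and $\kappa>0$, the matrix Laplace bound [24, Theorem 3.6] states that
$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_iH_i\Big)\le x\Big)\le e^{\kappa x}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{-\kappa H_i}\Big).
$$
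Take $\kappa=\Lambda^2$ and $x=c_1/(2\Lambda)$, and let $\mathcal E=\{\lambda_{\min}(\tilde H)\le x\}$. By (B.4) and (B.9),
$$
\mathbb P(\mathcal E)\le n_0e^{-c_1\Lambda/2}\le N^{-2}
$$
for sufficiently large $\Lambda_0$. Call a value of $M\tilde\omega$ *regular* if $\mathcal E$ has conditional probability at most $1/4$. The other values have total probability at most $4N^{-2}$.

*Regular observations.* Condition on a regular value. Let $\lambda^\top\tilde\omega$ have conditional density $e^{-\psi}$ and standard deviation $\varsigma$.

By the Brascamp–Lieb theorem on marginals [17, Theorem 4.2], the second derivative of a marginal potential is at least the conditional expectation of the Schur complement of the joint Hessian. The theorem applies because our potential is smooth, with bounded positive definite Hessian. It gives
$$
\psi''(t)\ge\mathbb E\big[(\theta^\top\tilde H^{-1}\theta)^{-1}\bigm|\lambda^\top\tilde\omega=t,\ M\tilde\omega\big].
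$$
By Markov's inequality, $\psi''\ge x/2$ on a set of conditional probability at least $1/2$. The part of this set between the $1/8$ and $7/8$ quantiles has probability at least $1/4$. Since $e^{-\psi}\le1/\varsigma$, it has length at least $\varsigma/4$.

Between these quantiles, (B.1) gives $|\psi'|\le8/\varsigma$. Thus $x\varsigma/8\le16/\varsigma$, and so $\varsigma^2\lesssim\Lambda$.

*Other observations.* The matrix $S(\mathbf 1)$ is the orthogonal projector onto $\ker M$. Hence $E=\lambda^\top S(\mathbf 1)\tilde\omega$ differs from $\lambda^\top\tilde\omega$ by a function of $M\tilde\omega$. It is centered and log-concave, so $(\mathbb EE^4)^{1/2}\lesssim\mathbb EE^2$.

Since $\tau_i\lesssim\Lambda$, inequality (B.3) gives $\mathbb EE^2\lesssim\Lambda N$. By Cauchy–Schwarz, the irregular values contribute at most $2N^{-1}(\mathbb EE^4)^{1/2}\lesssim\Lambda$ to (B.8).

Both contributions are at most $c\log(eN)$, which proves the right inequality in (11). ∎
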